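# A short proof of the convergence rate of contrast weighted learning

Claude

*Autonomous unpublished manuscript*

Contrast weighted learning (CWL) estimates an optimal treatment rule with a support vector machine whose weights come from pairwise comparisons of patient outcomes. Guo and Ni established its convergence rate by adapting the fast-rate theory of Gaussian support vector machines and applying Hoeffding's decomposition. We give a short, self-contained proof. After one coordinate is added, the weighted hinge loss is positively homogeneous, so a single random variable controls the estimation error of all decision functions. The risk bound then follows by completing a square. The proof uses no covering numbers, localization, strong convexity, or decomposition of U-statistics, and it allows an unpenalized intercept. It removes the complexity term from the original bound and gives the rate $n^{-q/(2q+1)}$, where $q$ is the geometric noise exponent.

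**KEYWORDS**
contrast function, convergence rate, geometric noise, individualized treatment rule, support vector machine

## 1 | INTRODUCTION

Patients respond differently to the same treatment, and a central task of personalized medicine is to learn which treatment suits whom. Outcome weighted learning (OWL)$^{1}$ treats this task as weighted classification. Guo and Ni$^{2}$ introduced contrast weighted learning (CWL), which gains robustness by building the weights from contrasts between pairs of outcomes. Their main theorem (their Theorem 2) is a high-probability bound on the excess risk of the estimated rule under a geometric noise condition.

Existing proofs of such bounds follow two routes. The first, due to Steinwart and Scovel,$^{3}$ combines covering numbers of Gaussian kernel spaces, variance bounds, and local Rademacher averages. Guo and Ni follow this route and add Hoeffding's decomposition, because every CWL weight depends on the whole sample.

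The second route uses strong convexity of the penalized risk to localize the estimator near its population counterpart. Sridharan et al$^{4}$ did this by peeling, and Bach (Proposition 4.6)$^{5}$ gives a shorter version, which Wang (Theorem 3.2)$^{6}$ recently adapted to OWL. These are the simplest earlier arguments we know. They treat independent summands and a fully penalized decision function. In CWL the summands are dependent, and an unpenalized intercept destroys strong convexity.

In this article, we show that localization is unnecessary. We write the hinge loss as the positive part of a linear form, so that a bound on the unit ball extends to the whole space by scaling. The same representation takes care of the intercept and the estimated weights.

The ingredients are classical. Absorbing a constant into an extra coordinate is a familiar device for rectified linear units,$^{7}$ and our estimate on the unit ball is the usual Rademacher calculation.$^{8}$ The comparison of risks is a weighted form$^{1}$ of Zhang's inequality.$^{9}$ Smoothing the optimal rule with a Gaussian, and bounding the intercept by the norm, are ideas from Steinwart and Scovel.$^{3}$ Blanchard et al$^{10}$ showed by other means that a penalty linear in the norm suffices for an oracle inequality. Our contribution is the use of homogeneity to shorten the proof.

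Section 2 defines the estimator and its homogeneous representation. Section 3 states the results, and Section 4 discusses them. Appendices A to C contain the proofs. Appendix D treats unbounded contrasts, and Appendix E explains why regularity conditions are needed.

## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning

Let $O_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge2$, covariates $X_i\in\mathcal X\subset\mathbb R^p$, treatment $A_i\in\{-1,1\}$, and outcome $Y_i$. The propensity score $\pi(a,x)>0$ is known, and we write $\pi_i=\pi(A_i,X_i)$. The only structural property of the contrast function that we use is $h(y,y')=-h(y',y)$. For $i\neq j$, define

$$
K_{ij}=\frac{A_i\,h(Y_i,Y_j)}{\pi_i\pi_j},\qquad
\hat W_i=\frac1{n-1}\sum_{j\ne i}K_{ij},\qquad
W_i=E(K_{ij}\mid O_i),
$$

where $E|K_{12}|<\infty$ throughout. Write $(X,W)=(X_1,W_1)$ and $g(x)=E(W\mid X=x)$. With $Q=h(Y_1,Y_2)/\pi_2$,

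$$
g(x)=E(Q\mid A_1=1,X_1=x)-E(Q\mid A_1=-1,X_1=x),
$$

so $g$ is the function $2\eta-1$ of Guo and Ni.

The value of a rule $d:\mathcal X\to\{-1,1\}$ is

$$
V(d)=E\left[I\{A_1=d(X_1)\}\,I\{A_2\ne d(X_2)\}\,\frac{h(Y_1,Y_2)}{\pi_1\pi_2}\right].
$$

The risk $R(f)$ of a measurable decision function $f$ is a constant minus $V(\operatorname{sgn}f)$, with $\operatorname{sgn}0=1$. Its infimum is $R^*$. Appendix A shows that $d^*=\operatorname{sgn}g$ is an optimal rule. With the hinge loss $\phi(t)=(1-t)_+$ and $S=\operatorname{sgn}h(Y_1,Y_2)$, the surrogate risk is

$$
R_\phi(f)=\tfrac12E\big[\{\phi(SA_1f(X_1))+\phi(-SA_2f(X_2))\}\,|K_{12}|\big].
$$

Let $H_k$ be the reproducing kernel Hilbert space (RKHS) of $k(x,y)=\exp(-\sigma^2\|x-y\|^2)$. CWL fits a support vector machine with labels $\operatorname{sgn}\hat W_i$ and weights $|\hat W_i|$. Thus $\hat f_n=\hat u+\hat b$ minimizes

$$
\hat L(u+b)+\lambda\|u\|_k^2,\qquad\text{where}\quad
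\hat L(f)=\frac1n\sum_{i=1}^n\big(|\hat W_i|-\hat W_if(X_i)\big)_+ , \tag{1}
$$

over $u\in H_k$. The intercept $b$ may range over $\mathbb R$ or be fixed at zero. Our results hold for every minimizer in either case.

### 2.2 | A homogeneous form of the loss

The population version of $\hat L$ is $L(f)=E(|W|-Wf(X))_+$. In the Hilbert space $\mathbb R\oplus H_k\oplus\mathbb R$, put

$$
\psi(w,x)=\big(|w|,\,-w\,k(x,\cdot),\,-w\big).
$$

Since $k(x,x)=1$,

$$
\|\psi(w,x)\|=\sqrt3\,|w|,\qquad \|\psi(w,x)-\psi(w',x)\|\le\sqrt3\,|w-w'|. \tag{2}
$$

For $f=u+b$ and $\theta=(1,u,b)$, the loss $(|w|-wf(x))_+$ equals $\langle\theta,\psi(w,x)\rangle_+$. Define

$$
Z=\sup_{\|\theta\|\le1}\left|\frac1n\sum_{i=1}^n\langle\theta,\psi(\hat W_i,X_i)\rangle_+-E\langle\theta,\psi(W,X)\rangle_+\right|.
$$

Because $(ct)_+=c\,t_+$ for $c>0$, scaling $(1,u,b)$ to unit length gives

$$
|\hat L(u+b)-L(u+b)|\le Z\sqrt{1+\|u\|_k^2+b^2}\qquad\text{for all }u\in H_k,\ b\in\mathbb R. \tag{3}
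$$

The variable $Z$ is the only random quantity that we need to bound.

## 3 | THEORETICAL PROPERTIES OF CWL

### 3.1 | Fisher consistency

**Theorem 1** (Fisher consistency). *If $\tilde f$ minimizes $R_\phi$ over all measurable functions, then $R(\tilde f)=R^*$. Equivalently, $\operatorname{sgn}\tilde f(X)=d^*(X)$ almost surely on $\{g(X)\neq0\}$.*

Where $g=0$, either treatment is optimal. Appendix B obtains this result of Guo and Ni from the same risk comparison that is used for the rate.

### 3.2 | Convergence rate

Let $\mathcal X^+=\{g\ge0\}$ and $\mathcal X^-=\{g<0\}$. Let $\Delta(x)$ be the distance from $x$ to whichever of these sets does not contain it, the distance to an empty set being infinite. The distribution has *geometric noise exponent* $q>0$ if, for some constant $C$,

$$
E\big[\,|g(X)|\exp\{-\Delta(X)^2/t\}\big]\le Ct^{qp/2}\qquad\text{for all }t>0. \tag{4}
$$

We make two regularity conditions explicit:

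- **(C1)** For some $\rho>0$, $\|x\|\le\rho$ for all $x\in\mathcal X$.
- **(C2)** For some $M>0$, $E\exp(K_{12}^2/M^2)\le e$.

Condition (C2) holds if $|K_{12}|\le M$. When the propensity score is bounded away from zero, it covers every bounded contrast, and also the difference contrast with sub-Gaussian outcomes. Bounded covariates and bounded weights are customary in this theory.$^{3,6}$ Guo and Ni do not list such conditions in their statement, but Appendix E shows that the statement is false if either is simply omitted.

**Theorem 2** (Convergence rate). *Assume (4) and (C1). Compute $\hat f_n$ with $\lambda=\lambda_n>0$ and $\sigma=\lambda_n^{-1/\{(q+1)p\}}$.*

*(a) Under (C2), there is a constant $\mu=\mu(p,q,C,\rho,M)$ such that, for all $n\ge2$ and $\tau\ge1$,*

$$
P\left(R(\hat f_n)\le R^*+\mu\left[\frac{\tau}{n\lambda_n}+\lambda_n^{q/(q+1)}\right]\right)\ge1-e^{-\tau}.
$$

*(b) If only $EK_{12}^2<\infty$ is assumed, then $R(\hat f_n)-R^*=O_p\big((n\lambda_n)^{-1}+\lambda_n^{q/(q+1)}\big)$.*

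*In particular, $\lambda_n=n^{-(q+1)/(2q+1)}$ gives $R(\hat f_n)-R^*=O_p(n^{-q/(2q+1)})$.*

Theorem 2 contains the convergence theorem of Guo and Ni. For $\delta>0$ and $0<\nu<2$, their bound consists of the two terms in (a), a term $n^{-1}$, and a nonnegative complexity term, so it follows from (a). Their tuning is

$$
\lambda_n=n^{-2(1+q)/D},\qquad D=(4+\nu)q+2+(2-\nu)(1+\delta), \tag{5}
$$

and their rate is the OWL rate $n^{-2q/D}$. Under (5), $\lambda_n^{q/(q+1)}=n^{-2q/D}$, and $(n\lambda_n)^{-1}\le n^{-2q/D}$ because $D>4q+2$. This recovers their rate at their tuning. The exponent $q/(2q+1)$ is strictly larger than $2q/D$. It matches the exponent available for independent weights.$^{3,6}$

*Remark.* Several displayed formulas are corrupted in the text of Guo and Ni available to us. We read (4), the approximation term, and the rate in the normalization of the two works they follow.$^{1,3}$ The exact form of their complexity term does not affect the implication above. Our description of their proof rests on the outline in their Section 3.2, as we did not have their Web Appendix.

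The proof in Appendix C has three steps. We complete a square in (3), show that $Z$ is of order $n^{-1/2}$, and smooth $d^*$ to obtain a comparison function.

## 4 | DISCUSSION

Compared with the original analysis, the proof dispenses with entropy bounds, variance bounds, local Rademacher averages, and Hoeffding's decomposition. Compared with the strong convexity route, it uses the same textbook inequalities but drops the population minimizer, the quadratic growth of the risk around it, and the argument that confines the estimator to a neighborhood of it. The dependence among the weights costs one conditional variance calculation. The approximation step is proved directly from the reproducing property.

The simplification has a small price. Inequality (7) below doubles the penalty of the comparison function and adds $2\lambda$, and neither change affects the rate. The argument also uses the particular form of the hinge loss, whereas strong convexity applies to general convex Lipschitz losses. As in the original theorem, estimation of the propensity score is not considered.

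## REFERENCES

1. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *J Am Stat Assoc.* 2012;107(499):1106-1118.
2. Guo X, Ni A. Contrast weighted learning for robust optimal treatment rule estimation. *Stat Med.* 2022.
3. Steinwart I, Scovel C. Fast rates for support vector machines using Gaussian kernels. *Ann Stat.* 2007;35(2):575-607.
4. Sridharan K, Shalev-Shwartz S, Srebro N. Fast rates for regularized objectives. *Adv Neural Inf Process Syst.* 2008;21:1545-1552.
5. Bach F. *Learning Theory from First Principles.* MIT Press; 2024.
6. Wang Z. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.
7. Bach F. Breaking the curse of dimensionality with convex neural networks. *J Mach Learn Res.* 2017;18(19):1-53.
8. Bartlett PL, Mendelson S. Rademacher and Gaussian complexities: risk bounds and structural results. *J Mach Learn Res.* 2002;3:463-482.
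9. Zhang T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann Stat.* 2004;32(1):56-85.
10. Blanchard G, Bousquet O, Massart P. Statistical performance of support vector machines. *Ann Stat.* 2008;36(2):489-531.
11. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer; 1996.
12. Ledoux M, Talagrand M. *Probability in Banach Spaces.* Springer; 1991.
13. McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics.* Cambridge University Press; 1989:148-188.
14. Boucheron S, Lugosi G, Massart P. Concentration inequalities using the entropy method. *Ann Probab.* 2003;31(3):1583-1614.
15. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc.* 1963;58(301):13-30.
16. Devroye L, Györfi L, Lugosi G. *A Probabilistic Theory of Pattern Recognition.* Springer; 1996.

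## APPENDIX A. COMPARISON OF RISK FUNCTIONS

Put $H=h(Y_1,Y_2)/(\pi_1\pi_2)$ and $a_i=A_id(X_i)$. Exchanging the two subjects changes the sign of $H$. Hence $EH=E(Ha_1a_2)=0$ and $E(Ha_2)=-E(Ha_1)$, so

$$
V(d)=\tfrac14E[H(1+a_1)(1-a_2)]=\tfrac12E[g(X)d(X)].
$$

It follows that $d^*=\operatorname{sgn}g$ is optimal and that $R(f)-R^*=\frac12E(|g|-g\operatorname{sgn}f)$. Here and below we suppress the argument $X$.

Let $U$ be any integrable variable with $E(U\mid X)=g(X)$, and let $\bar f$ be $f$ truncated to $[-1,1]$. Then

$$
R(f)-R^*\ \le\ E(|g|-g\bar f)\ \le\ E(|U|-Uf)_+-\big(E|U|-E|g|\big), \tag{6}
$$

with equality on the right if $|f|\le1$.

For the left inequality, $\frac12(|g|-g\operatorname{sgn}f)$ vanishes where $gf>0$, and elsewhere it is at most $|g|\le|g|-g\bar f$. This holds however ties at $f=0$ are resolved. For the right inequality, take expectations in $|U|-U\bar f\le(|U|-Uf)_+$, which is an equality when $|f|\le1$.

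## APPENDIX B. PROOF OF THEOREM 1 (FISHER CONSISTENCY)

Exchanging the subjects in the second term of $R_\phi$ gives $R_\phi(f)=E(|K_{12}|-K_{12}f(X_1))_+$. Apply (6) with $U=K_{12}$. Its right side vanishes at $f=d^*$, so

$$
R(\tilde f)-R^*\le R_\phi(\tilde f)-R_\phi(d^*)\le0.\qquad\blacksquare
$$

## APPENDIX C. PROOF OF THEOREM 2 (CONVERGENCE RATE)

We use three textbook inequalities, in which the $\varepsilon_i$ are independent uniform signs.

- *Symmetrization* (Reference 11, Lemma 2.3.1). For i.i.d. $z_i$ and a countable class of functions $F$ with an integrable envelope,
$$E\sup_F\Big|\sum_i\{F(z_i)-EF(z_i)\}\Big|\le2E\sup_F\Big|\sum_i\varepsilon_iF(z_i)\Big|.$$
- *Contraction* (Reference 12, Theorem 4.12). For bounded $T\subset\mathbb R^n$ and a 1-Lipschitz function $\chi$ with $\chi(0)=0$,
$$E\sup_{t\in T}\Big|\sum_i\varepsilon_i\chi(t_i)\Big|\le2E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|.$$
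- *Bounded differences* (Reference 13). If a function $G$ of $n$ independent variables changes by at most $c$ when any one of them is changed, then $P(G>EG+c\sqrt{n\tau/2})\le e^{-\tau}$.

Since $H_k$ is separable, the supremum defining $Z$ may be restricted to a countable dense set. By Jensen's inequality, (C2) implies $EK_{12}^2\le M^2$. In part (b), choose $M>0$ with this property. Then $R(f)-R^*\le E|g|\le M$ for every $f$. We may therefore assume $\lambda\le1$ and $\tau\le n$, since otherwise the bound is trivial for $\mu\ge M$. Write $L^*=E|W|-E|g|$.

**Step 1. Completing the square.** We may assume $|\hat b|\le1+\|\hat u\|_k$. Indeed, $|\hat u(x)|\le\|\hat u\|_k$, so lowering a larger $\hat b$ to $1+\|\hat u\|_k$ keeps $\hat f_n\ge1$ everywhere. This leaves the rule unchanged and does not increase (1), because $(|w|-wt)_+$ is nondecreasing in $t\ge1$. A negative $\hat b$ is treated symmetrically.

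Whenever $|b|\le1+\|u\|_k$, inequality (3) gives

$$
|\hat L(u+b)-L(u+b)|\le Z\sqrt{3(1+\|u\|_k^2)}\le\lambda\|u\|_k^2+\gamma,\qquad \gamma=\lambda+\frac{3Z^2}{4\lambda}.
$$

Apply this to $\hat f_n$ and to any $f_0\in H_k$. Since $\hat f_n$ minimizes (1),

$$
L(\hat f_n)\le\hat L(\hat f_n)+\lambda\|\hat u\|_k^2+\gamma\le\hat L(f_0)+\lambda\|f_0\|_k^2+\gamma\le L(f_0)+2\lambda\|f_0\|_k^2+2\gamma.
$$

By (6) with $U=W$,

$$
R(\hat f_n)-R^*\le L(f_0)-L^*+2\lambda\|f_0\|_k^2+2\lambda+\frac{3Z^2}{2\lambda}. \tag{7}
$$

**Step 2. The size of $Z$.** Given $O_i$, the weight $\hat W_i$ is an average of $n-1$ i.i.d. variables with mean $W_i$. Hence $E(\hat W_i-W_i)^2\le M^2/(n-1)$.

By (2), replacing every $\hat W_i$ by $W_i$ changes $Z$ by at most $\sqrt3\,n^{-1}\sum_i|\hat W_i-W_i|$. After this replacement the summands are i.i.d., so symmetrization and contraction with $\chi(t)=t_+$ give

$$
EZ\le\frac{\sqrt3M}{\sqrt{n-1}}+4E\Big\|\frac1n\sum_i\varepsilon_i\psi(W_i,X_i)\Big\|
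\le\frac{\sqrt3M}{\sqrt{n-1}}+\frac{4\sqrt3M}{\sqrt n}\le\frac{10M}{\sqrt n}. \tag{8}
$$

The middle inequality holds because the squared norm has mean $3EW^2/n\le3M^2/n$.

Let $Z^{(l)}$ and $K'_{lj}$ denote $Z$ and $K_{lj}$ after $O_l$ is replaced by an independent copy $O'_l$. Put $D_{lj}=|K_{lj}|+|K'_{lj}|$. By (2) and $|K_{jl}|=|K_{lj}|$, the summand with index $j\ne l$ in the definition of $Z$ changes by at most $\sqrt3D_{lj}/(n-1)$. The summand with index $l$ changes by at most $\sqrt3\sum_{j\ne l}D_{lj}/(n-1)$. Therefore

$$
|Z-Z^{(l)}|\le\frac{2\sqrt3}{n(n-1)}\sum_{j\ne l}\big(|K_{lj}|+|K'_{lj}|\big). \tag{9}
$$

If $|K_{12}|\le M$, the right side is at most $4\sqrt3M/n$. The bounded differences inequality and (8) then give

$$
P\big(Z>15M\sqrt{\tau/n}\big)\le e^{-\tau}. \tag{10}
$$

For unbounded contrasts satisfying (C2), Appendix D deduces (10) from (8) and (9), with 33 in place of 15.

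**Step 3. The comparison function.** Let $B=\{y\in\mathbb R^p:\|y\|\le2\rho\}$. On $B$, set $s(y)=1$ if $\operatorname{dist}(y,\mathcal X^+)\le\operatorname{dist}(y,\mathcal X^-)$ and $s(y)=-1$ otherwise. Set $s=0$ outside $B$. By the triangle inequality, for $x\in\mathcal X$,

$$
s(y)=d^*(x)\quad\text{whenever}\quad\|y-x\|<r(x):=\min\{\Delta(x)/2,\rho\}.
$$

Let $\kappa=\int_{\mathbb R^p}k(0,y)\,dy\ge\sigma^{-p}$, and define

$$
f_0=\kappa^{-1}\int_Bs(y)\,k(\cdot,y)\,dy.
$$

This integral converges in the Gaussian RKHS on $\mathbb R^p$, and restriction to $\mathcal X$ does not increase the norm. The reproducing property gives

$$
\|f_0\|_k^2\le\kappa^{-2}\int_B\int_Bk(y,y')\,dy\,dy'\le\kappa^{-1}\operatorname{vol}(B)\le(4\rho\sigma)^p. \tag{11}
$$

Moreover, $f_0(x)=E\,s(x+\xi/\sigma)$ with $\xi\sim N(0,I_p/2)$, so $|f_0|\le1$. Since $E\exp(\|\xi\|^2/2)=2^{p/2}$, Markov's inequality gives

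$$
1-d^*(x)f_0(x)\le2P\{\|\xi\|\ge\sigma r(x)\}\le2^{1+p/2}\big(e^{-\sigma^2\Delta(x)^2/8}+e^{-\sigma^2\rho^2/2}\big).
$$

Multiply by $|g(x)|$ and integrate. The equality case of (6), together with (4) at $t=8/\sigma^2$, yields

$$
L(f_0)-L^*\le2^{1+p/2}\big(8^{qp/2}C\sigma^{-qp}+Me^{-\sigma^2\rho^2/2}\big)\le c_1\sigma^{-qp}, \tag{12}
$$

where $c_1$ depends only on $p,q,C,\rho,M$.

**Conclusion.** The choice of $\sigma$ makes $\sigma^{-qp}=\lambda\sigma^p=\lambda^{q/(q+1)}\ge\lambda$. Substituting (11) and (12) into (7),

$$
R(\hat f_n)-R^*\le\{c_1+2(4\rho)^p+2\}\,\lambda^{q/(q+1)}+\frac{3Z^2}{2\lambda}.
$$

Part (a) follows from (10). Part (b) follows because (8) and Markov's inequality give $Z=O_p(n^{-1/2})$. $\blacksquare$

## APPENDIX D. UNBOUNDED CONTRASTS

For a function $Z$ of independent observations, let

$$
V_+=E\Big[\sum_l(Z-Z^{(l)})_+^2\ \Big|\ O_1,\dots,O_n\Big].
$$

The exponential Efron-Stein inequality (Reference 14, Theorem 2) states that, for $t>0$ and $\beta>t^2$,

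$$
\log Ee^{t(Z-EZ)}\le\frac{t^2}{\beta-t^2}\,\log Ee^{\beta V_+}.
$$

Let $T$ and $T'$ be the averages of $K_{lj}^2$ and $(K'_{lj})^2$ over all $l\ne j$. By (9) and the Cauchy-Schwarz inequality,

$$
V_+\le\frac{48}{n}\,E\Big[\frac{T+T'}2\ \Big|\ O_1,\dots,O_n\Big].
$$

Put $m=\lfloor n/2\rfloor\ge n/3$. Following Hoeffding,$^{15}$ average over all choices of $m$ disjoint ordered pairs of indices. This writes each of $mT$ and $mT'$ as an average of sums of $m$ independent copies of $K_{12}^2$. Jensen's inequality and (C2) therefore give $Ee^{\beta V_+}\le e^m$ for $\beta=nm/(48M^2)$.

For $1\le\tau\le n$, take $t=\sqrt{n\tau}/(17M)$. Then $t^2\le\beta/2$, so $\log Ee^{t(Z-EZ)}\le2t^2m/\beta=96\tau/289$. Markov's inequality gives

$$
P\big(Z-EZ>23M\sqrt{\tau/n}\big)\le\exp\Big(\frac{96\tau}{289}-\frac{23\tau}{17}\Big)\le e^{-\tau}.
$$

Together with (8), this proves (10) with the constant 33. $\blacksquare$

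## APPENDIX E. ROLE OF THE REGULARITY CONDITIONS

The following examples are not used in the proofs. In both, $p=1$, $\pi\equiv1/2$, $h(y,y')=y-y'$, and $\lambda_n$ is given by (5).

**Unbounded covariates.** This is the standard no-free-lunch construction.$^{16}$ Let $X$ take values in the positive integers with $P(X\ge j)=1/\log_2(j+1)$, and let $Y=A\,\omega_X$ for a sequence of signs $\omega$. Then $|K_{12}|\le8$, $g(j)=4\omega_j$, and $\Delta\ge1$. Thus (4) holds for every $q$, with $C$ independent of $\omega$.

The masses $p_j=P(X=j)$ decrease, so $p_j\le1/j$, and $(1-p_j)^n\ge1/2$ for $j\ge2n$. If the signs are chosen independently and uniformly, any estimator errs with probability $1/2$ at each unobserved $j$. Its average excess risk is then at least

$$
2\sum_jp_j(1-p_j)^n\ge\frac1{\log_2(2n+1)}.
$$

The claimed bound with $\tau=\log n$ would make this polynomially small. Hence (C1) cannot simply be omitted.

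**Heavy-tailed contrasts.** Let $\mathcal X=\{0\}$ and $Y=A+\zeta$, where $\zeta$ is symmetric, integrable, and independent of $A$. Then $g=4$ and (4) holds trivially. With $\bar A$ the sample mean of the $A_i$,

$$
\frac{n-1}{4n}\sum_i\hat W_i=\sum_i(A_i-\bar A)Y_i\le n+\sum_i(A_i-\bar A)\zeta_i.
$$

If $\sum_i\hat W_i<0$, the convex objective (1) has positive slope in $f(0)$ at zero. Then $\hat f_n(0)<0$ and the excess risk is 4.

With probability at least $1/2$ both treatments occur, and then $|A_i-\bar A|\ge1$ for some $i$. By symmetry of the remaining terms, the excess risk equals 4 with probability at least $P(\zeta>n)/4$. For Student's $t_3$ distribution this decays polynomially, whereas the claimed bound with $\tau=(n\lambda_n)^{1/2}$ requires faster than polynomial decay. Hence the exponential probability bound needs a tail condition such as (C2).

Finally, take $\zeta$ normal and fix $n$. Multiplying $h$ by a positive constant scales the excess risk without changing the event $\sum_i\hat W_i<0$. So the constant $\mu$ must depend on the scale $M$.
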